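# The Cost of One-Way Communication: Directed Spanning Trees versus Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper compares networks in which each agent measures a single neighbor with networks that use two-way communication. We show that every connected, weighted, undirected graph has a directed spanning tree, with any prescribed leader and with weights taken from the Laplacian spectrum, that reproduces its performance up to a polynomial factor. Precisely, for identical scalar linear agents and controllers, the tree is stable whenever the undirected network is. Its $\mathcal H_2$ and $\mathcal H_\infty$ norms are larger by a factor at most polynomial in the network size and in the ratio of the extreme nonzero Laplacian eigenvalues. Neither the weights nor the factor depend on the dynamics. With uniform weights the loss can be exponential.

We then find exact orders for double integrators with relative feedback only, fixed gains, bounded weighted out-degrees, and a common Laplacian for position and velocity. On a directed tree, the smallest variance of the offset from the leader at depth $m$ is of order $m^4$, and one explicit weight sequence attains this order at all depths. For arbitrary digraphs, we prove lower bounds that require neither normality nor spatial invariance. They show that on toric lattices, for every dimension and communication range, no digraph improves the coherence of the uniform undirected network by more than a constant factor.

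**Index Terms**—$\mathcal H_2$ norm, directed graph, spanning tree, coherence, string instability.

## I. Introduction

The ability of a network to stay synchronized under distributed disturbances is commonly measured by an input-output norm. For undirected graphs such norms decouple over the Laplacian eigenvalues. Their scaling is well understood for spatially invariant systems [2], [3], and similar formulas hold for normal Laplacians [4].

Oral, Mallada and Gayme [1] gave closed-form expressions for single and double integrators over arbitrary digraphs, and drew two conclusions from special cases. First, the all-to-one network, which has only $n-1$ edges, has the same deviation from the average as the all-to-all network. Second, a directed double-integrator network can outperform its undirected counterpart. These findings raise two questions. Can $n-1$ one-way links stand in for *any* undirected network? Can directed links improve the way performance scales with $n$?

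Existing work suggests a negative answer to the first question. Uniformly weighted directed trees have optimal spectra for synchronization [5], but their Jordan blocks are as large as their depth. Along a string of identical double integrators, disturbances grow exponentially under predecessor following and only polynomially under symmetric coupling [6], [7]. Related negative results cover proportional asymmetry [8] and classes of heterogeneous strings [9].

There are positive results in other settings. Pates [10] bounded the products of complementary sensitivities along a string by designing a different dynamic controller for each vehicle. For single integrators, [11] sparsifies networks within the class of undirected graphs, and [12] compares directed and undirected trees. We know of no comparison that covers all undirected graphs and all agent dynamics while changing only scalar edge weights.

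For the second question, the limitations in [2], [3] assume spatial invariance. Without it the order can change: for single integrators behind an undisturbed leader, looking only ahead reduces the variance per agent from order $n$ to $\sqrt n$ [13]. For double integrators, particular directed families are known to be fragile [8], [14]. This leaves open whether some other non-normal Laplacian does better.

This paper addresses both questions through the following contributions.

1. We prove that every connected undirected network can be replaced by a directed spanning tree (Theorem 1). The same tree works for all identical scalar linear agents and controllers. The loss is polynomial in $n$ and in the Laplacian eigenvalue ratio $\lambda_n/\lambda_2$, and polynomial in $n$ alone for unweighted graphs.
2. We determine optimal orders for double integrators with relative feedback only, fixed gains, weighted out-degrees at most one, and a common Laplacian for position and velocity.
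   - (a) Every digraph obeys a lower bound determined by its volume growth (Theorem 2). On toric lattices with any communication range, an undirected graph attains this bound up to a constant (Corollary 1).
   - (b) On directed trees, the optimal variance of the offset from the leader at depth $m$ is of order $m^4$. It is attained by explicit weights that do not depend on the network size (Theorem 3).

The weights in Theorem 1 are Laplacian eigenvalues, and the difficulty is to select and order them. The selection uses the polynomial method that relates diameter to spectrum [15]. Eigenvalues also appear as the rates of a one-way chain in the theory of birth-and-death processes [16]. The ordering uses Lyons' monotone coupling of determinantal measures [17], which Shah and Urschel [18] used to find row orders with polynomial growth in Gaussian elimination. Their argument controls initial segments of the order. We need every contiguous segment, and obtain this from a measure that is symmetric under complementation. The explicit weights in Theorem 3 are Chebyshev nodes in the Lebedev–Finogenov order [19], [20]. Those works bound partial products of the Chebyshev factors, whereas we need an integral estimate for their reciprocals near resonance.

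Section II introduces the models and metrics, and Section III computes the response of a directed tree. Section IV proves the spanning tree theorem. Section V treats arbitrary digraphs, and Section VI finds the optimal order for trees. Section VII concludes.

## II. System Models and Performance Metrics

### A. Networks of Identical Agents

Consider $n\ge2$ agents on a weighted digraph. A weight $b_{ij}>0$ on the edge $(i,j)$ means that agent $i$ measures its state relative to agent $j$. The Laplacian has entries $L_{ii}=\sum_jb_{ij}$ and $L_{ij}=-b_{ij}$ for $i\ne j$. We write $\operatorname{dist}(i,j)$ for the least number of edges on a directed path from $i$ to $j$.

As in [1], all agents have the same transfer function $g(s)$ and the same controller $f(s)$, both nonzero, scalar and real-rational. The closed loop from the disturbance $w$ to the position $x$ is
$$
H(s)=\big(g(s)^{-1}I+f(s)L\big)^{-1}.
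$$
The mode associated with an eigenvalue $\lambda$ is $h_\lambda=(g^{-1}+\lambda f)^{-1}$.

Single integrators have $g=1/s$ and $f=1$. Double integrators have $g=1/(s^2+k_ds+k_p)$ and $f=\gamma_p+\gamma_ds$. Sections III and IV allow any $g$ and $f$. Sections V and VI impose the following.

**Assumption 1.** The agents are double integrators with relative feedback only: $g=1/s^2$ and $f=\gamma_p+\gamma_ds$ with fixed $\gamma_p,\gamma_d>0$. Moreover, $\sum_jb_{ij}\le1$ for every $i$.

Any other fixed bound on the out-degrees can be absorbed into the gains. Under Assumption 1, for real $\lambda>0$,
$$
\|h_\lambda\|_{\mathcal H_2}^2=\frac1{2\gamma_p\gamma_d\lambda^2},\qquad
\|sh_\lambda\|_{\mathcal H_2}^2=\frac1{2\gamma_d\lambda}.\tag{1}
$$

### B. Performance Metrics

We use $\|T\|_{\mathcal H_2}^2=\frac1{2\pi}\int_{\mathbb R}\|T(\mathbf j\nu)\|_F^2\,d\nu$, where $\mathbf j^2=-1$. This is the steady-state output variance under unit white disturbances. A transfer function outside $\mathcal H_2$ or $\mathcal H_\infty$ is assigned infinite norm in that space.

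Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. The position and velocity deviations from the average are
$$
P_{dav}=\|\Pi H\|_{\mathcal H_2}^2,\qquad P^{v}_{dav}=\|s\Pi H\|_{\mathcal H_2}^2 .
$$
For a leader $o$, let $C_o=I-\mathbf 1e_o^\top$ and
$$
P_i=\|(e_i-e_o)^\top H\|_{\mathcal H_2}^2,\qquad P_{lead}=\sum_iP_i=\|C_oH\|_{\mathcal H_2}^2 .
$$
The leader is disturbed like every other agent. Since $\Pi C_o=\Pi$, we have $\|\Pi H\|\le\|C_oH\|$ in both norms.

For a connected undirected graph with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, orthogonal diagonalization gives
$$
\|\Pi H\|_{\mathcal H_2}^2=\sum_{k\ge2}\|h_{\lambda_k}\|_{\mathcal H_2}^2,\qquad
\|\Pi H\|_{\mathcal H_\infty}=\max_{k\ge2}\|h_{\lambda_k}\|_{\mathcal H_\infty}.\tag{2}
$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\gamma_p,\gamma_d$ and, for lattices, on the dimension. The symbol $\asymp$ means equality up to such constants.

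## III. Closed-Loop Dynamics over Directed Trees

In a *directed tree* with leader $o$, the leader has no outgoing edge, every other node has exactly one, and following the edges leads to $o$. The *depth* of node $i$ is $\operatorname{dist}(i,o)$.

For a finite nonempty set $S\subset(0,\infty)$ and $\lambda\in S$, define
$$
\ell^S_\lambda=\prod_{\xi\in S\setminus\{\lambda\}}\frac{\xi}{\xi-\lambda},\qquad
\Lambda(S)=\sum_{\lambda\in S}|\ell_\lambda^S| .
$$
The $\ell^S_\lambda$ are the values at zero of the Lagrange basis on $S$. They are the unique coefficients for which $p(0)=\sum_{\lambda\in S}\ell^S_\lambda p(\lambda)$ for all polynomials of degree less than $|S|$.

**Lemma 1.** *Consider a node of depth $m\ge1$ in a directed tree. Label the nodes between the leader and this node by $0,1,\dots,m$, and let $b_l$ be the weight of the edge $(l,l-1)$. Put $z=1/(gf)$ and*
$$
u_{l,m}(z)=\prod_{k=l}^m\frac{b_k}{z+b_k},\qquad G_{l,m}(z)=\frac{1-u_{l,m}(z)}z .
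$$
*Then*
$$
x_m-x_0=\frac1f\Big(\sum_{l=1}^m\frac{u_{l,m}}{b_l}w_l-G_{1,m}w_0\Big)
=\sum_{l=1}^m\frac{G_{l,m}}f\,(w_l-w_{l-1}).\tag{3}
$$
*If the weights are distinct and $I_{l,m}=\{b_l,\dots,b_m\}$, then*
$$
\frac{G_{l,m}}f=\sum_{\lambda\in I_{l,m}}\ell_\lambda^{I_{l,m}}h_\lambda.\tag{4}
$$

*Proof.* We have $x_0=w_0/(fz)$ and $(z+b_l)x_l=b_lx_{l-1}+w_l/f$. Iterating gives the first expression in (3). The second follows from $u_{l,m}/b_l=G_{l,m}-G_{l+1,m}$, where $G_{m+1,m}=0$.

For distinct weights, partial fractions give $u_{l,m}=\sum_\lambda\ell_\lambda^{I_{l,m}}\lambda/(z+\lambda)$. The coefficients $\ell_\lambda^{I_{l,m}}$ sum to one, so $G_{l,m}=\sum_\lambda\ell_\lambda^{I_{l,m}}/(z+\lambda)$. Since $h_\lambda=1/(f(z+\lambda))$, this is (4). ∎

The coefficients in (4) do not involve $g$ or $f$. It is therefore enough to find weights in the spectrum of the undirected graph for which every $\Lambda(I_{l,m})$ is small.

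## IV. Directed Spanning Trees vs. Undirected Networks

In this section $L$ is the Laplacian of a connected, weighted, undirected graph, and $o$ is any node. With $L^\dagger$ denoting the pseudoinverse, let
$$
R=\max_i\operatorname{dist}(i,o),\qquad \rho=\max_i L^\dagger_{ii}\le1/\lambda_2 .
$$

### A. Selecting the Weights

**Lemma 2.** *There is a set $X$ of $R$ distinct nonzero eigenvalues of $L$ such that*
$$
\sum_{\lambda\in X}|\ell^X_\lambda|/\lambda\le n\rho .
$$

*Proof.* Let $\lambda$ range over the distinct nonzero eigenvalues, with orthogonal spectral projections $E_\lambda$. Consider the problem
$$
\text{minimize }\sum_\lambda|c_\lambda|/\lambda\quad\text{subject to}\quad
\sum_\lambda c_\lambda p(\lambda)=p(0)\ \text{ whenever }\deg p<R .
$$
Choose a node $a$ with $\operatorname{dist}(a,o)=R$. For $\deg p<R$,
$$
0=[p(L)]_{ao}=\frac{p(0)}n+\sum_\lambda p(\lambda)[E_\lambda]_{ao}.
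$$
Thus $c_\lambda=-n[E_\lambda]_{ao}$ is feasible. By Cauchy–Schwarz its cost is at most
$$
n\sum_\lambda\frac{\sqrt{[E_\lambda]_{aa}[E_\lambda]_{oo}}}{\lambda}\le n\sqrt{L^\dagger_{aa}L^\dagger_{oo}}\le n\rho .
$$

Splitting each $c_\lambda$ into positive and negative parts gives a linear program with $R$ equality constraints. A basic optimal solution has a support $X$ with $|X|\le R$. If $|X|<R$, the polynomial $\prod_{\lambda\in X}(t-\lambda)$ violates the constraint. Hence $|X|=R$, and uniqueness of the Lagrange coefficients gives $c_\lambda=\ell_\lambda^X$. ∎

### B. Ordering the Weights

We use the following result of Lyons, in the coupling form given by Strassen's theorem [17, Theorem 2.7]. Let $U$ be a real matrix with rows indexed by a finite set $X$ and with $m$ independent columns. Write $U_S$ for its restriction to the rows in $S$. Then
$$
\mathbb P_U(S)=\frac{\det(U_S)^2}{\det(U^\top U)},\qquad |S|=m,
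$$
is a probability distribution. *If the column space of $U$ is contained in that of $\tilde U$, there is a coupling of $S\sim\mathbb P_U$ and $\tilde S\sim\mathbb P_{\tilde U}$ with $S\subseteq\tilde S$ almost surely.*

**Lemma 3.** *Every set $X$ of $R$ distinct positive numbers has an enumeration $b_1,\dots,b_R$ such that*
$$
\Big(\sum_{1\le l\le m\le R}\Lambda(I_{l,m})^2\Big)^{1/2}
\le\frac{R(R+1)}2\,(\max X)\sum_{\lambda\in X}\frac{|\ell^X_\lambda|}\lambda .
$$

*Proof.* For $\lambda\in X$ and nonempty $S\subseteq X$, set
$$
\mu_\lambda=\lambda|\ell^X_\lambda|=\frac{\prod_{\xi\in X}\xi}{\prod_{\xi\in X\setminus\{\lambda\}}|\xi-\lambda|},\qquad
A(S)=\sum_{\lambda\in S}\frac{(\ell_\lambda^S)^2}{\mu_\lambda}.
$$
In particular, $A(X)=\sum_\lambda|\ell_\lambda^X|/\lambda$.

For $1\le m\le R$, let $U$ have rows $\sqrt{\mu_\lambda}\,(1,\lambda,\dots,\lambda^{m-1})$, and write $\mathbb P_m=\mathbb P_U$. The Vandermonde formula gives
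$$
\mathbb P_m(S)\ \propto\ \prod_{\lambda\in S}\mu_\lambda\prod_{\{\lambda,\xi\}\subseteq S}(\lambda-\xi)^2
\ \propto\prod_{\lambda\in S,\ \xi\in X\setminus S}|\lambda-\xi|^{-1}.\tag{5}
$$
The last expression is symmetric in $S$ and $X\setminus S$. So if $S\sim\mathbb P_m$, then $X\setminus S\sim\mathbb P_{R-m}$, where $\mathbb P_0$ is concentrated on the empty set.

We next compute the mean of $A(S)$ by a standard volume sampling identity [21]. For $|S|=m$, the row vector $(\ell^S_\lambda/\sqrt{\mu_\lambda})_{\lambda\in S}$ equals $e_1^\top U_S^{-1}$. Let $U'$ be $U$ without its first column. By Cramer's rule,
$$
A(S)=[(U_S^\top U_S)^{-1}]_{11}=\frac{\det({U'_S}^{\top}U'_S)}{\det(U_S)^2}.
$$
Each set of size $m-1$ lies in $R-m+1$ sets of size $m$. The Cauchy–Binet formula therefore gives
$$
\mathbb E_mA(S)=(R-m+1)\,[(U^\top U)^{-1}]_{11}\le(R-m+1)A(X).\tag{6}
$$
For the inequality, note that $[(U^\top U)^{-1}]_{11}$ is the least squared norm of a vector $y$ with $y^\top U=e_1^\top$. One such vector is $y_\lambda=\ell_\lambda^X/\sqrt{\mu_\lambda}$.

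The column spaces increase with $m$. Gluing the couplings of consecutive distributions produces a random chain $\emptyset=S_0\subset S_1\subset\dots\subset S_R=X$ with $S_m\sim\mathbb P_m$. Put $S'_l=X\setminus S_{l-1}$. By (5) and (6), each of the sums $\sum_{m=1}^RA(S_m)$ and $\sum_{l=1}^RA(S_l')$ has mean at most $\frac12R(R+1)A(X)$. In some realization their total is at most $R(R+1)A(X)$, and then
$$
\sum_{m=1}^RA(S_m)\ \sum_{l=1}^RA(S'_l)\le\Big(\frac{R(R+1)}2A(X)\Big)^2.\tag{7}
$$
Fix this realization, and let $b_m$ be the element of $S_m\setminus S_{m-1}$.

For $l\le m$ we have $S_m\cap S_l'=I_{l,m}$ and $S_m\cup S'_l=X$. Comparing factors gives
$$
\ell_\lambda^{I_{l,m}}\,\ell_\lambda^X=\ell_\lambda^{S_m}\,\ell_\lambda^{S'_l},\qquad\lambda\in I_{l,m}.
$$
Consequently,
$$
\Lambda(I_{l,m})=\sum_{\lambda\in I_{l,m}}\frac{\lambda\,|\ell_\lambda^{S_m}\ell_\lambda^{S'_l}|}{\mu_\lambda}
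\le(\max X)\sqrt{A(S_m)A(S'_l)} .
$$
Squaring, summing and applying (7) proves the lemma. ∎

### C. Performance of the Spanning Tree

**Theorem 1 (Replacement by a Directed Spanning Tree).** *Let $L$ be the Laplacian of a connected, weighted, undirected graph, and let $o$ be any node. There is a directed spanning tree of this graph, with leader $o$ and with weights that are nonzero eigenvalues of $L$, for which the following holds for all $g$ and $f$.*

*Let $H$ and $\tilde H$ be the closed loops over the graph and over the tree. If $\Pi H$ is stable, so is $C_o\tilde H$. In both the $\mathcal H_2$ and the $\mathcal H_\infty$ norm,*
$$
\|\Pi\tilde H\|\le\|C_o\tilde H\|\le n^{3/2}R(R+1)\,\lambda_n\rho\ \|\Pi H\|.\tag{8}
$$
*The same inequalities hold for the velocity responses $sH$ and $s\tilde H$.*

*Proof.* Take $X$ from Lemma 2 and order it as in Lemma 3. For each node at distance $m\ge1$ from $o$, keep one edge to a neighbor at distance $m-1$, and give it the weight $b_m$. This construction does not involve $g$ or $f$.

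By (3) and (4), every entry of $C_o\tilde H$ is a linear combination of the modes $h_\lambda$ with $\lambda\in X$. This proves the stability claim.

For a node $i$ of depth $m$, (3) shows that at each frequency the row $(e_i-e_o)^\top\tilde H$ has Euclidean norm at most $2(\sum_l|G_{l,m}/f|^2)^{1/2}$. Hence, in either norm,
$$
\|(e_i-e_o)^\top\tilde H\|\le2\Big(\sum_{l=1}^m\Lambda(I_{l,m})^2\Big)^{1/2}\max_{\lambda\in X}\|h_\lambda\|
\le nR(R+1)\lambda_n\rho\,\|\Pi H\| .
$$
The last step uses Lemmas 2 and 3 and (2). In both norms, the squared norm of a matrix is at most the sum of the squared norms of its rows, and (8) follows. Multiplying every mode by $s$ gives the velocity statement. ∎

Since $R<n$ and $\rho\le1/\lambda_2$, the factor in (8) is at most $n^{7/2}\lambda_n/\lambda_2$. For unit weights, $\lambda_n\le n$, and $\rho$ is at most the largest effective resistance, which is at most $2R$. The factor is then polynomial in $n$ alone. High gain plays no role, because each tree weight is at most $\lambda_n\le2\max_iL_{ii}$.

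**Remark 1.** For the complete graph with weights $1/(n-1)$, we have $R=1$ and $X=\{n/(n-1)\}$. The construction returns exactly the all-to-one network of [1, Section VII], where equality of $P_{dav}$ is proved. Section VI shows that equality cannot hold for general graphs in the metric $P_{lead}$.

## V. Performance over Arbitrary Digraphs

We now ask whether any digraph can outperform undirected networks in order. Assumption 1 holds throughout this section, so $H(s)=(s^2I+f(s)L)^{-1}$.

### A. Propagation Speed and a Resolvent Identity

Let $V(t)$ be the impulse response of $sH(s)$, and put $v=\sqrt{2\gamma_p}+2\gamma_d$.

**Lemma 4.** *We have $V(t)\mathbf 1=\mathbf 1$. For every node $i$ and integer $r\ge0$,*
$$
\sum_{j:\ \operatorname{dist}(i,j)>r}|V_{ij}(t)|\le\frac14\qquad\text{for }0\le t\le\frac{r+1}{14v}.
$$

*Proof.* The first claim follows from $L\mathbf 1=0$. In the coordinates $(\sqrt{2\gamma_p}\,x,\dot x)$, the state matrix $\mathcal A$ has absolute row sums at most $v$, and $V(t)$ is the lower right block of $e^{\mathcal At}$. The blocks of $\mathcal A^k$ are polynomials in $L$ of degree at most $k$. Their $(i,j)$ entries therefore vanish when $\operatorname{dist}(i,j)>k$. Since $k!\ge(k/e)^k$, the sum is at most
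$$
\sum_{k\ge r+1}\frac{(vt)^k}{k!}\le\sum_{k\ge1}(e/14)^k<\frac14 .\qquad∎
$$

Fix a smooth even function $\kappa\ge0$ with integral one that is supported in $[-1,1]$ and nonincreasing on $[0,1]$. Its Fourier transform $\hat\kappa$ is real, even and rapidly decreasing. Let $\kappa_\tau(t)=\kappa(t/\tau)/\tau$. If $F(s)$ is stable and strictly proper, with impulse response $F(t)$, then
$$
\int_0^\infty\kappa_\tau(t)F(t)\,dt=\frac1{2\pi}\int_{\mathbb R}\hat\kappa(\tau\nu)F(\mathbf j\nu)\,d\nu.\tag{9}
$$
Replacing $\kappa_\tau$ by $-\kappa_\tau'$ multiplies the integrand on the right by $\mathbf j\nu$. Define the averaged response
$$
\bar V_\tau=\int_0^\tau\big(\gamma_p\kappa_\tau(t)-\gamma_d\kappa'_\tau(t)\big)V(t)\,dt.\tag{10}
$$

The next lemma takes the place of a modal decomposition. It involves the nuclear norm $\|\cdot\|_*$, which is the sum of the singular values.

**Lemma 5.** *Let $T=\Pi H$, and suppose that $sT$ is stable. For every $\tau>0$,*
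$$
\|\Pi\bar V_\tau\|_*\le\frac{\gamma_d}{2\pi}\int_{\mathbb R}|\hat\kappa(\tau\nu)|\,\nu^4\,\|T(\mathbf j\nu)\|_F^2\,d\nu .
$$

*Proof.* The terms containing $L$ cancel in $f(s)H(-s)^{-1}-f(-s)H(s)^{-1}=2\gamma_ds^3I$. Hence
$$
f(s)H(s)-f(-s)H(-s)=2\gamma_ds^3H(s)H(-s).
$$
Also $\Pi H=\Pi H\Pi$, because $H\mathbf 1$ is a multiple of $\mathbf 1$. So $Z(s)=sf(s)T(s)$ satisfies
$$
Z(s)+Z(-s)=2\gamma_ds^4\,T(s)T(-s).
$$
By (9) and the evenness of $\hat\kappa$,
$$
\Pi\bar V_\tau=\frac1{2\pi}\int\hat\kappa(\tau\nu)Z(\mathbf j\nu)\,d\nu
=\frac{\gamma_d}{2\pi}\int\hat\kappa(\tau\nu)\,\nu^4\,T(\mathbf j\nu)T(-\mathbf j\nu)\,d\nu .
$$
The claim follows from $\|T_1T_2\|_*\le\|T_1\|_F\|T_2\|_F$ and $T(-\mathbf j\nu)=\overline{T(\mathbf j\nu)}$. ∎

### B. Position and Velocity based Performance

Let $\mathcal B_r$ be the size of the largest in-ball or out-ball of radius $r$:
$$
\mathcal B_r=\max_i\max\big\{|\{j:\operatorname{dist}(i,j)\le r\}|,\ |\{j:\operatorname{dist}(j,i)\le r\}|\big\}.
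$$

**Theorem 2 (Double-Integrator, Arbitrary Laplacian).** *There is an absolute constant $c_0>0$ such that every network satisfying Assumption 1 obeys*
$$
\frac{P_{dav}}n\ge\frac{c_0\gamma_p}{\gamma_dv^4}\sum_{r\ge0:\ \mathcal B_r\le n/2}\frac{(r+1)^3}{\mathcal B_r},\qquad
\frac{P^v_{dav}}n\ge\frac{c_0\gamma_p}{\gamma_dv^2}\sum_{r\ge0:\ \mathcal B_r\le n/2}\frac{r+1}{\mathcal B_r}.
$$

*Proof.* We may assume that the metric in question is finite, so that $sT$ is stable. Fix $r$ with $\mathcal B_r\le n/2$, and let $0<\tau\le(r+1)/(14v)$.

The kernel in (10) is nonnegative, and its integral $\alpha$ is at least $\gamma_p/2$. By Lemma 4, each row of $\bar V_\tau$ sums to $\alpha$. In each row, the entries at distance greater than $r$ have absolute sum at most $\alpha/4$.

Let $E$ be the zero-one matrix of the pairs with $\operatorname{dist}(i,j)\le r$, and let $n_j\le n/2$ be its column sums. All row and column sums of $E$ are at most $\mathcal B_r$, so its spectral norm is at most $\mathcal B_r$. Define
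$$
W=\Pi E\operatorname{diag}\Big(\frac n{n-n_j}\Big).
$$
Then $\Pi W=W$ and $\|W\|_2\le2\mathcal B_r$. The entry $W_{ij}$ equals $1$ if $\operatorname{dist}(i,j)\le r$, and equals $-n_j/(n-n_j)\in[-1,0]$ otherwise. Therefore
$$
2\mathcal B_r\|\Pi\bar V_\tau\|_*\ge\operatorname{tr}(W^\top\bar V_\tau)\ge n\alpha-2n\cdot\frac\alpha4\ge\frac{n\gamma_p}4 .
$$
Lemma 5 now gives
$$
\frac{n\gamma_p}{8\gamma_d\mathcal B_r}\le\frac1{2\pi}\int|\hat\kappa(\tau\nu)|\,\nu^4\|T(\mathbf j\nu)\|_F^2\,d\nu.\tag{11}
$$

Let $q=3$ for position and $q=1$ for velocity. Multiply (11) by $\tau^q$, integrate over $r/(14v)<\tau\le(r+1)/(14v)$, and sum over the admissible $r$. On the left, the integral of $\tau^q$ is at least $(r+1)^q/((q+1)(14v)^{q+1})$. On the right, the intervals are disjoint and
$$
\int_0^\infty\tau^q|\hat\kappa(\tau\nu)|\,d\tau=|\nu|^{-q-1}\int_0^\infty y^q|\hat\kappa(y)|\,dy .
$$
The right side is thus at most an absolute constant times $\frac1{2\pi}\int|\nu|^{3-q}\|T(\mathbf j\nu)\|_F^2\,d\nu$. This integral is $P_{dav}$ for $q=3$ and $P^v_{dav}$ for $q=1$. ∎

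### C. Example: $\omega$-Nearest Neighbor Networks

Place $n=M^d$ agents on the torus $\mathbb Z_M^d$. A digraph has *range* $\omega$ if all its edges join nodes at $\ell_\infty$ distance at most $\omega$. Here $\omega$ is an integer with $1\le\omega\le(M-1)/2$, and the weights may vary arbitrarily from edge to edge.

**Corollary 1.** *Among all digraphs of range $\omega$ that satisfy Assumption 1,*
$$
\inf\frac{P_{dav}}n\asymp1+\frac1{\omega^{d}}\sum_{1\le r\le M/\omega}r^{3-d},\qquad
\inf\frac{P^v_{dav}}n\asymp1+\frac1{\omega^{d}}\sum_{1\le r\le M/\omega}r^{1-d}.
$$
*Both orders are attained by the undirected graph that gives the weight $(2\omega+1)^{-d}$ to every admissible edge.*

*Proof.* Let $Q=M/\omega$. We have $\mathcal B_0=1$, and $\mathcal B_r\le(3\omega r)^d\le n/2$ for $1\le r\le Q/6$. Theorem 2 gives the lower bounds, since extending the sums from $Q/6$ to $Q$ changes the two expressions by at most a constant factor.

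The undirected graph has eigenvalues $1-\prod_{a=1}^dD(k_a)$, indexed by $k\in\mathbb Z_M^d$ with $|k_a|\le M/2$, where
$$
D(k)=\frac1{2\omega+1}\sum_{|j|\le\omega}\cos\frac{2\pi jk}M=\frac{\sin((2\omega+1)\pi k/M)}{(2\omega+1)\sin(\pi k/M)} .
$$
If $(2\omega+1)|k|\le M$, then $0\le D(k)\le1-ck^2/Q^2$. Otherwise $|D(k)|\le1/2$. So the eigenvalue with index $k$ is at least $c\min\{1,\|k\|_\infty^2/Q^2\}$.

By (1) and (2), with $q=3$ or $q=1$, the metric per agent is at most
$$
C\Big(1+\omega^{-d}Q^{q+1-d}\sum_{1\le j\le Q}j^{d-q-2}\Big).
$$
This has the stated order in each of the cases $d<q+1$, $d=q+1$ and $d>q+1$. ∎

For fixed $\omega$, the optimal orders per agent are as follows.

| Dimension | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| Position | $n^3$ | $n$ | $n^{1/3}$ | $\log n$ | $1$ |
| Velocity | $n$ | $\log n$ | $1$ | $1$ | $1$ |

The position orders are those derived in [2] under spatial invariance. Under Assumption 1, they hold for the best of all digraphs of the given range. In this setting, the advantage of directed feedback found in [1, Theorem 6] can improve on the uniform undirected lattice only by a constant that depends on the gains and the dimension.

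## VI. The Role of Edge Weights in Directed Trees

We now find the exact order of the cost of using a tree. Define
$$
b_1=\tfrac12,\qquad b_{2l}=\frac{1-\sqrt{1-b_l}}2,\qquad b_{2l+1}=\frac{1+\sqrt{1-b_l}}2 .\tag{12}
$$
To three decimals, the sequence begins $0.5,\ 0.146,\ 0.854,\ 0.038,\ 0.962,\ 0.309,\ 0.691$.

**Theorem 3 (Double-Integrator, Directed Tree).** *Consider a directed tree under Assumption 1, and a node $i$ of depth $m\ge1$.*

1. *For every choice of weights in $(0,1]$, we have $P_i\ge cm^4$.*
2. *If every node of depth $l$ uses the weight $b_l$ in (12), then $P_i\le Cm^4$.*

*Proof.* We use the notation of Lemma 1. On the imaginary axis,
$$
z=\frac{-\nu^2}{\gamma_p+\mathbf j\gamma_d\nu},\qquad \operatorname{Im}z=\frac{\gamma_d\nu^3}{|f|^2}.\tag{13}
$$

*Item 1.* Write $u=u_{1,m}$, $Y=(1-u)/s^2$, $a=\min_lb_l$ and $\zeta=\sum_l1/b_l\ge m$. All norms here are $\mathcal H_2$ norms. By (3) and (1), $P_i\ge\|Y\|^2$ and $P_i\ge\|h_{b_m}\|^2\ge c$. It therefore suffices to show that $\|Y\|\ge cm^2$ for large $m$.

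We first bound $\zeta$ by $\|Y\|$. Let $\mathcal I$ be the interval of positive frequencies with $\gamma_p(a-a^{3/2}/2)\le\nu^2\le\gamma_pa$. Its length is of order $a$. For $\nu\in\mathcal I$ and $a\le b\le1$,
$$
|1+z/b|^2=1-\frac{\nu^2(2\gamma_pb-\nu^2)}{b^2|f|^2}\le e^{-ca/b}.
$$
For the smallest weight we also have
$$
|1+z/a|^2=\frac{(\gamma_pa-\nu^2)^2+\gamma_d^2a^2\nu^2}{a^2|f|^2}\le Ca .
$$
Apply the second estimate to one factor of $u$ and the first to all the others. This gives $|u|^2\ge ca^{-1}e^{ca\zeta}$ on $\mathcal I$. Since $|1-u|^2\ge|u|^2/2-1$,
$$
\|Y\|^2\ge ca^{-2}e^{ca\zeta}-Ca^{-1}\ge c\zeta^2-C\zeta.\tag{14}
$$
Hence $\zeta\le C\|Y\|$ for large $m$.

Next we use the propagation speed. The impulse response of $sY$ is $1-V_{io}(t)$. By Lemma 4 with $r=m-1$, it is at least $3/4$ for $t\le\tau:=m/(14v)$. Taking real parts in (9) gives
$$
\frac38\le\frac1{2\pi}\int|\hat\kappa(\tau\nu)|\,\frac{|\operatorname{Im}u|}{|\nu|}\,d\nu .
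$$
The inequality $|\sin\sum_l\phi_l|\le\sum_l|\sin\phi_l|$ and (13) yield
$$
|\operatorname{Im}u|\le|u|\sum_l\frac{|\operatorname{Im}z|}{|z+b_l|}\le C(1+\nu^2|Y|)\,|\nu|^3\sum_l|h_{b_l}| .
$$
By (1), $\sum_l\|h_{b_l}\|\le C\zeta$. The $L^2$ norm of $\nu^2\hat\kappa(\tau\nu)$ is of order $\tau^{-5/2}$, and the supremum of $\nu^4|\hat\kappa(\tau\nu)|$ is of order $\tau^{-4}$. Cauchy–Schwarz now gives
$$
1\le C\zeta\big(m^{-5/2}+m^{-4}\|Y\|\big)\le C\big(m^{-5/2}\|Y\|+m^{-4}\|Y\|^2\big).
$$
This forces $\|Y\|\ge cm^2$.

*Item 2.* By (3),
$$
P_i=\frac1\pi\int_0^\infty\frac{\Phi_m(z)}{|f(\mathbf j\nu)|^2}\,d\nu,\qquad
\Phi_m=|G_{1,m}|^2+\sum_{l=1}^m\Big|\frac{u_{l,m}}{b_l}\Big|^2 .\tag{15}
$$
Lemma 6 in the Appendix bounds $\Phi_m$. We use its notation $\theta,\eta,J,K,N,\sigma$ and $\beta=\log_2(3/2)<1$.

For small $\nu>0$, (13) allows the choice
$$
\theta=2\arcsin\frac{\nu}{\sqrt{\gamma_p+\mathbf j\gamma_d\nu}}
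=\frac{2\nu}{\sqrt{\gamma_p}}-\mathbf j\frac{\gamma_d\nu^2}{\gamma_p^{3/2}}+O(\nu^3),
$$
which is analytic near $\nu=0$. Choose $\nu_0>0$ such that on $(0,\nu_0]$,
$$
|\theta|\le1,\qquad|\theta|\asymp\operatorname{Re}\theta\asymp\nu,\qquad\frac{d\operatorname{Re}\theta}{d\nu}\asymp1,\qquad\eta\asymp\nu^2 .
$$
We divide (15) into three parts.

(a) *Frequencies $\nu>\nu_0$.* Here $\sinh\eta\ge2\operatorname{Im}z\ge c$. If $\eta<3$, then $N<6/\eta$ and $|\sin2N\theta|\ge\sinh2\eta$. So Lemma 6 gives $\Phi_m\le C$ in both of its cases. Since $|f|^{-2}$ is integrable, this part contributes at most $C$.

(b) *Frequencies $\nu\le\nu_0$ with $K<J$.* Here $3\le N\eta<6$. Thus $N\asymp\nu^{-2}$, $\nu\ge cm^{-1/2}$ and $\sigma\le1$. Lemma 6 gives $\Phi_m\le C\nu^{-8-\beta}$. This part contributes at most $Cm^{(7+\beta)/2}\le Cm^4$.

(c) *Frequencies $\nu\le\nu_0$ with $K=J$.* Here $N=2^J\le m$. Substitute $y=2N\operatorname{Re}\theta$, so that $y\asymp N|\theta|$, $d\nu\asymp dy/N$ and
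$$
|\sin2N\theta|^2=\sin^2y+\sinh^2(2N\eta)\ge\sin^2y+cy^4/N^2 .
$$
For $y\le\pi/2$ we have $\sigma\le C$, and the contribution is at most $CN^3$. For $k\ge1$, the interval $|y-k\pi|\le\pi/2$ contributes at most
$$
CN^3k^\beta\int_{-\pi/2}^{\pi/2}\frac{dy}{\sin^2y+ck^4/N^2}\le CN^4k^{\beta-2}.
$$
Because $\beta<1$, the sum over $k$ is at most $CN^4\le Cm^4$. ∎

**Remark 2.** If all weights lie in $[\varepsilon,1]$, then (14) gives $P_i\ge ce^{c\varepsilon m}-C/\varepsilon$. Polynomial growth therefore requires arbitrarily weak links. The sequence (12) interleaves such links with strong ones at every scale.

### Example: Uni-directional vs. Bi-directional Feedback on a Line

Consider $n$ agents on a line, with nearest neighbor links and the leader at one end. The undirected path with weights $1/4$ has eigenvalues $\sin^2(\pi k/2n)<1$, so $P_{dav}\asymp n^4$. The squared entries of its unit eigenvectors are at most $2/n$. Hence
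$$
P_{lead}=P_{dav}+n\|e_o^\top\Pi H\|_{\mathcal H_2}^2\le3P_{dav}.
$$
Theorems 2 and 3 and Remark 2 give the following comparison under Assumption 1.

| Architecture | $P_{lead}/n$ |
|---|---|
| Best nearest neighbor digraph (attained in order by the undirected path) | $\asymp n^3$ |
| Best predecessor following (attained in order by (12)) | $\asymp n^4$ |
| Predecessor following with a fixed uniform weight | at least exponential |

The best one-way string thus costs exactly one more power of $n$. In particular, the factor in (8) cannot be replaced by $o(\sqrt n)$.

## VII. Conclusions

We have shown that the all-to-one network has an analogue inside every connected undirected graph. One directed spanning tree preserves stability for all identical scalar linear agents, and it preserves $\mathcal H_2$ and $\mathcal H_\infty$ performance up to a factor polynomial in $n$ and $\lambda_n/\lambda_2$. For double integrators under Assumption 1, the best tree has variance of order $m^4$ relative to the leader at depth $m$. Under the same assumption, no digraph improves the scaling of undirected toric lattices.

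Lemma 3 proves that a good ordering exists but does not supply an efficient algorithm, and we do not claim that the polynomial in (8) is optimal. The lower bounds use the common Laplacian for position and velocity, so they do not cover independently weighted position and velocity graphs.

## Appendix

### Lemma from Section VI

**Lemma 6.** *Let the weights be given by (12), and let $m\ge1$ and $z\in\mathbb C\setminus[-1,0]$. Write $1+2z=\cos\theta$ with $|\operatorname{Re}\theta|\le\pi$, and put $\eta=|\operatorname{Im}\theta|>0$ and $J=\lfloor\log_2m\rfloor$. Let $K$ be the smallest $k\in\{0,\dots,J\}$ for which $2^k\eta\ge3$ or $k=J$. Set*
$$
N=2^K,\qquad\beta=\log_2\tfrac32,\qquad\sigma=\frac{\min\{1,N|\theta|\}}{|\sin2N\theta|}.
$$
*Then, with an absolute constant $C$, the function in (15) satisfies*
$$
\Phi_m(z)\le\begin{cases}C,&\eta\ge3,\\ CN^4(1+N|\theta|)^\beta\sigma^2,&\eta<3.\end{cases}
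$$

*Proof.* Let $z_0=z$ and $z_{j+1}=4z_j(1+z_j)$. Then $c_j:=1+2z_j=\cos(2^j\theta)$. Put $\chi_j=\max\{1,|c_j|\}$, and define
$$
U_m(z)=|u_{1,m}(z)|,\qquad \mathcal E_m(z)=\sum_{l=1}^m(3-2b_l)\Big|\frac{u_{l,m}(z)}{b_l}\Big|^2 .
$$
Since $3-2b_l\ge1$, we have $\Phi_m\le|G_{1,m}|^2+\mathcal E_m$.

*Step 1: halving the string.* Let $m\ge2$ and $p=\lfloor m/2\rfloor$. By (12),
$$
\frac{b_{2l}\,b_{2l+1}}{(z+b_{2l})(z+b_{2l+1})}=\frac{b_l}{z_1+b_l}.
$$
For $1\le l\le p$ and $a=\sqrt{1-b_l}$, it follows that
$$
\frac{u_{2l,2p+1}(z)}{b_{2l}}=2(1+a)\frac{u_{l,p}(z_1)}{b_l},\qquad
\frac{u_{2l+1,2p+1}(z)}{b_{2l+1}}=2(c_0-a)\frac{u_{l,p}(z_1)}{b_l}.
$$
In addition, $u_{1,2p+1}(z)=u_{1,p}(z_1)/c_0$. The quantity $3-2b$ equals $2+a$, $2-a$ and $1+2a^2$ at $b=b_{2l}$, $b_{2l+1}$ and $b_l$, respectively.

If $m=2p$, removing the last factor multiplies each product by $1+z/b_{2p+1}$. Since $b_{2p+1}\ge1/2$, this number is a convex combination of $1$ and $c_0$, and its modulus is at most $\chi_0$. For either parity of $m$, therefore,
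$$
U_m(z)\le\chi_0\frac{U_p(z_1)}{|c_0|},\qquad
\mathcal E_m(z)\le\chi_0^2\Big(\Gamma(c_0)\,\mathcal E_p(z_1)+\frac{8U_p(z_1)^2}{|c_0|^2}\Big),\tag{16}
$$
where
$$
\Gamma(\xi)=\max_{0\le a\le1}\frac{4\big[(2+a)(1+a)^2+(2-a)|\xi-a|^2\big]}{1+2a^2}.
$$

At $\xi=1$, the fraction equals $16$ for every $a$. Moreover, $|c_j-a|\le\chi_j(1+a)$ and $2(1+a)^2\le3(1+2a^2)$. These facts give, respectively,
$$
\Gamma(c_j)\le16(1+|c_j-1|)^2,\qquad\Gamma(c_j)\le24\chi_j^2.\tag{17}
$$

*Step 2: the last level.* Let $m_k=\lfloor m/2^k\rfloor$. We claim that
$$
U_{m_K}(z_K)\le|c_K|^{-1},\qquad \mathcal E_{m_K}(z_K)\le C|c_K|^{-2}.\tag{18}
$$
If $K=J$, then $m_K=1$ and $u_{1,1}(z_K)=1/c_K$. Otherwise $|c_K|\ge\sinh3>10$, and $|z_K+b|\ge(|c_K|-1)/2>4$ for all $b\in[0,1]$. The factor with weight $b_1$ is $1/c_K$, and every factor has modulus at most $1/4$. Summing a geometric series gives (18).

If $\eta\ge3$, then $K=0$ and $|z|>4$, so (18) proves the lemma. Assume from now on that $\eta<3$. Then $N\eta<6$, and $\prod_{j<K}\chi_j\le\exp(\sum_{j<K}2^j\eta)\le e^6$.

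*Step 3: iteration.* For the indices $j<K$ with $2^j|\theta|\le1$, use the first bound in (17) together with $|c_j-1|\le4^j|\theta|^2$. At most $\log_2(1+N|\theta|)$ indices remain, and for these use the second bound. For $k\le K$ this gives
$$
\prod_{j<k}\chi_j^2\,\Gamma(c_j)\le C\,16^k(1+N|\theta|)^\beta .
$$
Since $2^k\eta<6$, we have $|\sin2^k\theta|\le C\min\{1,2^k|\theta|\}$. The double-angle formula yields
$$
D_k:=\prod_{j=k}^K|c_j|^{-1}=\frac{2^{K+1-k}|\sin2^k\theta|}{|\sin2N\theta|}\le C\,2^{K-k}\sigma .
$$
Iterating (16) and ending with (18), we obtain $U_{m_k}(z_k)\le CD_k$ and
$$
\mathcal E_m(z)\le C(1+N|\theta|)^\beta\sum_{k=0}^K16^kD_k^2\le CN^4(1+N|\theta|)^\beta\sigma^2 .
$$

*Step 4: the leader's disturbance.* It remains to show that $|G_{1,m}|\le CN^2\sigma$. Both $U_m(z)$ and $1$ are at most $CN|\theta|/|\sin2N\theta|$, and $|z|=|\sin(\theta/2)|^2\ge|\theta|^2/\pi^2$. Hence
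$$
|G_{1,m}(z)|\le\frac{CN}{|\theta|\,|\sin2N\theta|}.\tag{19}
$$
This suffices when $N|\theta|\ge1$.

If $N|\theta|<1$, then $K=J$ and $\sigma\asymp1$. By (12), $b_l=\sin^2(\theta_l/2)$, where $\theta_1=\pi/2$, $\theta_{2l}=\theta_l/2$ and $\theta_{2l+1}=\pi-\theta_l/2$. For $l\le m$ we have $\pi/(2N)\le\theta_l<\pi$. As a function of $\theta$, $G_{1,m}$ therefore has no pole in the disk $|\theta|\le1/N$. At the nonreal points of the boundary circle $K=J$, and (19) gives $|G_{1,m}|\le CN^2$. Continuity and the maximum principle extend this bound to the whole disk. ∎
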